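# On the range of direct interactions in cascade synthesis of linear quantum stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear quantum stochastic system with $n$ degrees of freedom can be built from a cascade of $n$ oscillators and a direct interaction Hamiltonian that may couple every pair of them. When only the transfer function matters, the direct interactions are known to be removable for passive systems and for generic systems. This paper asks whether, for the remaining systems, they can at least be confined to oscillators that are close together in the cascade. In general they cannot. For every $n\ge2$ we construct a stable system with $n$ fields, all of whose stable realizations of this form, on the same fields, couple two oscillators at least $n/(12\log_2^2(n+1))$ positions apart. Such systems exist arbitrarily close to a passive system. The bound is optimal up to one logarithmic factor, since we prove that range $O(n/\log n)$ always suffices. We also prove that range $m$ suffices for every stable system with $m$ fields. For fixed $\epsilon>0$ and $n>m^{1+\epsilon}$, this is optimal up to a constant factor.

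## 1 Background and Motivation

A coherent-feedback controller [1] is usually designed as a transfer function, which must then be assembled from optical components. Nurdin, James and Doherty [2] showed that a linear quantum stochastic system with $n$ degrees of freedom is a cascade of $n$ oscillators supplemented by direct interactions between as many as $n(n-1)/2$ pairs. These interactions are the difficult part of the construction.

Nurdin [3] proved that they are unnecessary for realizing the transfer function exactly when the $A$ matrix is symplectically similar to a lower $2\times2$ block triangular matrix. Extending work of Petersen [4], he showed that all passive systems have this property. Nurdin, Grivopoulos and Petersen [5] later established it for generic systems (see also [6]), and exhibited two $4\times4$ matrices to which their construction does not apply. Other architectures include a chain realization of passive single-field systems [7] and a realization that uses $n$ additional channels fed back through a static network [8].

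How much of the conclusion of [3] survives if it is required to hold for *every* system? A natural hope is that interactions between neighbours in the cascade are enough. In matrix terms, one would replace the Schur form by a Hessenberg form. We measure this by the *range* of a realization, which is the largest distance along the cascade between two directly coupled oscillators. To our knowledge, earlier work places the worst-case range only between $1$ and $n-1$.

Write $\rho(n,m)$ for the worst-case range over stable systems with $n\ge2$ degrees of freedom and $m$ fields. Our main result is that
$$
\frac{n}{12\log_2^2(n+1)}\le\rho(n,m)\le O\Big(\frac{n}{\log n}\Big)\qquad\text{if } m\ge n .
$$
So although a generic system needs no direct interaction, some systems need one that spans a distance $n^{1-o(1)}$. They include arbitrarily small perturbations of $n$ identical uncoupled cavities. For systems with fewer fields we find the exact order of the range. For every integer $r\geq1$,
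$$
\frac{m}{54(r+1)^2}\le\rho(n,m)\le m\qquad\text{if } n\ge m^{1+1/r},
$$
and the upper bound holds for all $n$. In particular, nearest-neighbour interactions realize the transfer function of every stable single-field system. The lower bounds concern cascades on the given fields, without feedback loops, that are stable or have exactly $n$ oscillators.

Two arguments about graph bandwidth served as models. One is the lower bound in terms of the diameter [9], and the other is the upper bound in terms of separators [10]. Neither applies directly, because a symplectic transformation can mix all the oscillators. For the lower bound we use Jordan chains to encode a tree that no change of coordinates can hide. For the upper bound we obtain a substitute for separators from the degree bounds for matrix semi-invariants of Derksen and Makam [11].

Section 2 collects preliminaries and Section 3 defines the range. Section 4 characterizes it and proves that range $m$ suffices. Section 5 proves the lower bounds, Section 6 proves the bound $O(n/\log n)$, and Section 7 concludes.

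## 2 Preliminaries

### 2.1 Notation

Let $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, $\Theta_k=I_k\otimes J$ and $\Theta=\Theta_n$. The vector of ones is $\mathbf 1$.

A *symplectic space* is a real vector space $\mathcal V$ of dimension $2n$ with a nondegenerate skew form $\omega$. A choice of canonical basis identifies it with $\mathbb R^{2n}$ and $\omega(u,v)=u^T\Theta v$. Orthogonality always refers to $\omega$. The radical of a subspace $Y$ is $\operatorname{rad}Y=Y\cap Y^\perp$, and $Y$ is *symplectic* if $\operatorname{rad}Y=0$. A *symplectic flag* is a chain $0=W_0\subset W_1\subset\dots\subset W_n=\mathcal V$ of symplectic subspaces with $\dim W_j=2j$. We put $W_j=\mathcal V$ for $j>n$.

We use three elementary facts.

- **(F1)** Every subspace $Y$ lies in a symplectic subspace of dimension $\dim Y+\dim\operatorname{rad}Y$.
- **(F2)** We have $\dim\operatorname{rad}Y\le\operatorname{codim}Y$. If $Y$ contains a symplectic subspace $U$, then also $\dim\operatorname{rad}Y\le\dim Y-\dim U$.
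- **(F3)** Every chain of symplectic subspaces can be refined to a symplectic flag, and any two symplectic flags are related by a symplectic transformation.

### 2.2 Linear quantum stochastic systems

We use the conventions of [3]. Let $x_j=(q_j,p_j)^T$, $x=(x_1^T,\dots,x_n^T)^T$ and $a_j=(q_j+\mathrm ip_j)/2$. A system with $n$ degrees of freedom and $m$ fields is a triple $G=(S,Kx,\frac12x^TRx)$, where $S$ is an $m\times m$ unitary matrix, $K\in\mathbb C^{m\times2n}$, and $R$ is real symmetric. Its $A$ matrix is
$$
A=2\Theta\,(R+\Im\{K^\dagger K\}).
$$
The system is *stable* if $A$ is Hurwitz.

In field quadratures the transfer function is $D+C(sI-A)^{-1}B$, with real matrices $B,C,D$. Here $D$ is the real form of $S$, and the rows of $C$ are twice the real and imaginary parts of the rows of $K$. These matrices satisfy [1, 5]
$$
A^T\Theta+\Theta A+C^T\Theta_mC=0,\qquad A\Theta+\Theta A^T+B\Theta_mB^T=0. \tag{1}
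$$

As in [3, Definition 1], $G$ is *transfer function equivalent* to the systems $(S,KV^{-1}x,\frac12x^TV^{-T}RV^{-1}x)$ with $V$ symplectic. Their $A$ matrices are $VAV^{-1}$.

**Lemma 1.** *A real $2n\times2n$ matrix $A$ is the $A$ matrix of a system with $m$ fields whenever the skew form $\omega_A(u,v)=\omega(Au,v)+\omega(u,Av)$ has rank at most $2m$.*

**Proof.** Let $R$ be the symmetric part of $-\frac12\Theta A$. The skew part is $-\frac14(A^T\Theta+\Theta A)$. It has rank at most $2m$, so it equals $\sum_{i=1}^m(u_iv_i^T-v_iu_i^T)$ for some real vectors $u_i,v_i$. This sum is $\Im\{K^\dagger K\}$ for the matrix $K$ with rows $(u_i+\mathrm iv_i)^T$. ∎

The next lemma is essentially known; see [12, Theorem 1]. We include its short proof.

**Lemma 2.** *Let $G$ be stable, with $n$ degrees of freedom and $m$ fields. Then every eigenvalue of $A$ has geometric multiplicity at most $2m$. If $G'$ has the same transfer function, and is stable or has $n$ degrees of freedom, then $G'$ is transfer function equivalent to $G$.*

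**Proof.** By (1),
$$
\Theta=\int_0^\infty e^{A^Tt}C^T\Theta_mCe^{At}\,dt=\int_0^\infty e^{At}B\Theta_mB^Te^{A^Tt}\,dt .
$$
Since $\Theta$ is invertible, $G$ is observable and controllable. In particular $C$ is injective on each eigenspace, which proves the first claim.

Under either hypothesis, $G'$ is a second minimal realization. Hence $S'=S$, $A'=VAV^{-1}$ and $C'=CV^{-1}$ for some real $V$. Both $\Theta$ and $V^T\Theta V$ solve $A^TX+XA+C^T\Theta_mC=0$, whose solution is unique. So $V$ is symplectic. It follows that $K'=KV^{-1}$ and $R'=V^{-T}RV^{-1}$. ∎

## 3 Synthesis with direct interactions of bounded range

Let $\triangleleft$ and $\boxplus$ denote the series and concatenation products [13]. A *network of range $c$* is a system
$$
(G_n\triangleleft\cdots\triangleleft G_1)\boxplus(0,0,H^d),\qquad H^d=\sum_{0<k-j\le c}x_j^TR^d_{jk}x_k . \tag{2}
$$
Here $G_j$ is an arbitrary one degree of freedom system with variables $x_j$, the matrices $R^d_{jk}$ are real, and the second factor adds $H^d$ to the Hamiltonian. Range $0$ is pure cascading, while range $n-1$ is the general scheme of [2].

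**Definition 3.** The *interaction range* $\rho(G)$ is the least $c$ such that $G$ is transfer function equivalent to a network of range $c$. The maximum of $\rho(G)$ over stable systems with $n$ degrees of freedom and $m$ fields is denoted by $\rho(n,m)$.

**Remark 4.** For stable $G$, nothing is lost by considering only symplectic changes of coordinates. By Lemma 2, a stable network of any length with the transfer function of $G$ has exactly $n$ oscillators and range at least $\rho(G)$.

## 4 Conditions for realizability with a given range

We begin by extending the criterion of [3] to positive range.

**Lemma 5.** *A system is a network of range $c$ if and only if the $2\times2$ blocks of its $A$ matrix satisfy $A_{jk}=0$ for $k-j>c$. Consequently, $\rho(G)\le c$ if and only if there is a symplectic flag with*
$$
AW_j\subset W_{j+c}\quad\text{for all }j. \tag{3}
$$

**Proof.** By [3, Theorem 4], a system is a pure cascade if and only if its $A$ matrix is lower $2\times2$ block triangular. Adding $H^d$ to the Hamiltonian adds $2JR^d_{jk}$ to $A_{jk}$ for $j<k$. Thus a system has the form (2) exactly when the blocks above the diagonal can be cancelled by terms with $k-j\le c$. This proves the first claim.

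The condition on the blocks is (3) for the flag in which $W_j$ is spanned by the last $j$ coordinate pairs. The second claim now follows from (F3). ∎

In particular $\rho(G)$ depends only on $A$, and we also write it as $\rho(A)$. Adding uncoupled fields shows that $\rho(n,m)$ is nondecreasing in $m$.

Krylov sequences are the usual way to construct symplectic Hessenberg forms [14]. The difficulty is that their spans may fail to be symplectic. The next lemma will show that this can be avoided by using enough starting vectors. A *cyclic subspace* is one of the form $\mathbb R[A]u$, where $u=0$ is allowed.

**Lemma 6.** *Suppose that $\mathcal V$ is a sum of $k$ cyclic subspaces. Given $z_1,\dots,z_k\in\mathcal V$, define $z_{i+k}=Az_i$ for $i\ge1$. Then for every $l$ the products $z_1\wedge\dots\wedge z_l$ span $\Lambda^l\mathcal V$ as $z_1,\dots,z_k$ vary.*

**Proof.** Put $\kappa_a(u)=u\wedge Au\wedge\dots\wedge A^{a-1}u$, with $\kappa_0=1$. Let $M_a$ be the span of all $\kappa_a(u)$.

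We first show that $\Lambda^aY\subset M_a$ for every cyclic subspace $Y=\mathbb R[A]u$. Define a linear surjection $\phi:\mathbb R[t_1,\dots,t_a]\to\Lambda^aY$ by
$$
\phi(t_1^{i_1}\cdots t_a^{i_a})=A^{i_1}u\wedge\dots\wedge A^{i_a}u .
$$
Antisymmetrizing a polynomial does not change its image, so $\phi$ remains surjective on alternating polynomials. These are the products of $\Delta=\det[t_i^{j-1}]$ with symmetric polynomials. By polarization, the symmetric polynomials are spanned by the products $f(t_1)\cdots f(t_a)$ with $f\in\mathbb R[t]$. The inclusion follows from
$$
\phi\big(\Delta\,f(t_1)\cdots f(t_a)\big)=a!\,\kappa_a(f(A)u).
$$
Since $\mathcal V$ is a sum of $k$ cyclic subspaces, we conclude that
$$
\Lambda^l\mathcal V=\sum_{a_1+\dots+a_k=l}M_{a_1}\wedge\dots\wedge M_{a_k}. \tag{4}
$$

Next let $a\ge b+2$. For all $u,v\in\mathcal V$ and $\epsilon\in\mathbb R$,
$$
\kappa_{a-1}(u)\wedge\kappa_{b+1}(A^{a-1-b}u+\epsilon v)
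=\epsilon^b\,\kappa_{a-1}(u)\wedge\kappa_b(v)\wedge(A^{a-1}u+\epsilon A^bv).
$$
The coefficient of $\epsilon^b$ is $\pm\kappa_a(u)\wedge\kappa_b(v)$. Therefore $M_a\wedge M_b\subset M_{a-1}\wedge M_{b+1}$.

By repeated use of this inclusion, every summand in (4) lies in the one whose indices differ by at most one. That summand is spanned by the products $z_1\wedge\dots\wedge z_l$. ∎

**Theorem 7.** *If every complex eigenvalue of $A$ has geometric multiplicity at most $2c$, then $\rho(A)\le c$. In particular, $\rho(n,m)\le m$.*

**Proof.** By the rational canonical form, $\mathbb R^{2n}$ is a sum of $k=2c$ cyclic subspaces. Define the $z_i$ as in Lemma 6. For $j\le n$, the Pfaffian of $[\omega(z_i,z_{i'})]_{i,i'\le2j}$ is the value at $z_1\wedge\dots\wedge z_{2j}$ of a linear functional on $\Lambda^{2j}\mathbb R^{2n}$. This functional is nonzero, because symplectic subspaces of dimension $2j$ exist. By Lemma 6, the Pfaffian is a nonzero polynomial in $z_1,\dots,z_k$.

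Choose the starting vectors so that none of these $n$ polynomials vanishes. Then $W_j=\operatorname{span}(z_1,\dots,z_{2j})$ is a symplectic flag satisfying (3). The last assertion follows from Lemma 2. ∎

The proof gives a synthesis procedure for stable systems: draw $2m$ random vectors, form their Krylov sequence, and apply symplectic Gram–Schmidt. With probability one this yields a network with at most $mn$ directly coupled pairs.

For the examples, let $F_\ell$ be the $\ell\times\ell$ upper triangular matrix with $-1$ on the diagonal and $-2$ everywhere above it. It is similar to a single Jordan block, and $F_\ell+F_\ell^T=-2\,\mathbf1\mathbf1^T$.

**Example 8.** For $n\ge2$, consider the single-field system with $S=1$ and
$$
Kx=\sqrt2\sum_ja_j,\qquad \tfrac12x^TRx=\tfrac12\sum_{j<k}(q_jp_k-q_kp_j)-\tfrac12\Big(\sum_jp_j\Big)^2 .
$$
In the ordering $q_1,\dots,q_n,p_1,\dots,p_n$, its $A$ matrix is $F_{2n}$, so it is stable. The only invariant plane is spanned by the first two coordinate vectors, and $\omega$ vanishes on it. Hence (3) fails for $c=0$. Together with Theorem 7, this gives $\rho(n,1)=1$ for all $n\ge2$.

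## 5 Systems that require long range interactions

Take a rooted tree with $\nu$ vertices and depth $r$, whose root $o$ has depth $0$. For each vertex $v$, let $b_v$ be its number of children, and choose an integer $h_v\ge0$. Associate with $v$ the ordered list of symbols
$$
e_v,\quad (e'_w,\ f'_w)_{w\text{ a child of }v},\quad y_{v,1},\dots,y_{v,h_v},\quad z_{v,1},\dots,z_{v,h_v},\quad f_v .
$$
Its length is $\ell_v=2(1+b_v+h_v)$. Let $\mathcal V$ be the real vector space with all these symbols as a basis.

Define $\omega$ by declaring this basis canonical, with conjugate pairs
$$
(e_o,f_o),\qquad (e_w,e'_w)\text{ and }(f_w,f'_w)\text{ for }w\ne o,\qquad (y_{v,i},z_{v,i}).
$$
Thus the two ends of each list, except that of the root, are conjugate to interior members of the parent's list. The number of degrees of freedom is
$$
n=2\nu-1+\sum_vh_v .
$$
The pairs $(y_{v,i},z_{v,i})$ will allow us to increase $n$ without needing more fields.

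Finally, if $v$ has depth $d$, let $A$ act on the span of its list by the matrix $(d+1)F_{\ell_v}$. The eigenvalues of $A$ are $-1,\dots,-(r+1)$, so $A$ is Hurwitz.

**Lemma 9.** *For every $m\ge\min(n,5\nu)$, this $A$ is the $A$ matrix of a stable system with $m$ fields.*

**Proof.** By Lemma 1, it suffices to show that $\operatorname{rank}\omega_A\le10\nu$, since the bound $2n$ is trivial. Let $Y$ be the span of all $y_{v,i}$ and $z_{v,i}$. The restriction of $\omega_A$ to $Y$ is a direct sum over the vertices.

For a vertex of depth $d$ with $h_v=h$, the relevant principal submatrices of $A$ and $\omega$ are
$$
(d+1)\begin{bmatrix}F_h&-2\,\mathbf1\mathbf1^T\\0&F_h\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}0&I_h\\-I_h&0\end{bmatrix}.
$$
The corresponding summand of $\omega_A$ is therefore
$$
(d+1)\begin{bmatrix}0&F_h+F_h^T\\-(F_h+F_h^T)&0\end{bmatrix},
$$
which has rank at most $2$. As $Y$ has codimension $4\nu-2$, we obtain $\operatorname{rank}\omega_A\le2\nu+2(4\nu-2)<10\nu$. ∎

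**Lemma 10.** *Let $t$ be the degree of the minimal polynomial of $A$, and let $\ell=\max_v\ell_v$. Then*
$$
n\le1+2(r+1)(t-1)\,\rho(A). \tag{5}
$$
*In particular, if $n\ge2$, then $\rho(A)\ge n/(2(r+1)^2\ell)$.*

**Proof.** Fix a symplectic flag satisfying (3) with $c=\rho(A)$, and put $\tau=c(t-1)$.

Let $\mathcal V_d$ be the span of the lists at depth $d$, and let $\pi_d$ be the coordinate projection onto it. This is the generalized eigenspace for $-(d+1)$. The restriction $N_d$ of $A+(d+1)I$ to $\mathcal V_d$ is nilpotent. Its kernel is spanned by the $e_v$ of depth $d$. Its image is spanned by all basis vectors of $\mathcal V_d$ other than the $f_v$.

The subspace
$$
\widehat W_j=W_j+AW_j+\dots+A^{t-1}W_j
$$
is invariant under $A$, and by (3) it lies in $W_{j+\tau}$. Since $\pi_d$ is a polynomial in $A$, the invariant subspace $\widehat W_j\cap\mathcal V_d$ contains $\pi_dW_j$. This has two consequences.

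**(a)** *If $\pi_dW_j\ne0$, then $W_{j+\tau}$ contains a nonzero combination of the $e_v$ of depth $d$.* Indeed, every nonzero invariant subspace of $\mathcal V_d$ meets $\ker N_d$ nontrivially.

**(b)** *If the coordinates along the $f_v$ of depth $d$ are linearly independent functionals on $W_j$, then $\mathcal V_d\subset W_{j+\tau}$.* Indeed, $X=\widehat W_j\cap\mathcal V_d$ then satisfies $X+N_d\mathcal V_d=\mathcal V_d$. Iteration gives $X+N_d^i\mathcal V_d=\mathcal V_d$ for all $i$, so $X=\mathcal V_d$.

Because $W_j$ is symplectic, we also have the following.

**(c)** *If $u_1,\dots,u_k\in W_j$ are linearly independent, then the functionals $\omega(u_i,\cdot)$ are linearly independent on $W_j$.*

We first move towards the root. Suppose that $\pi_dW_j\ne0$ with $d\ge1$, and let $u\in W_{j+\tau}$ be given by (a). The functional $\omega(u,\cdot)$ involves only coordinates along vectors $e'_v\in\mathcal V_{d-1}$. By (c) it does not vanish on $W_{j+\tau}$. Hence $\pi_{d-1}W_{j+\tau}\ne0$.

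Since $\pi_dW_1\ne0$ for some $d\le r$, it follows that $\pi_0W_{1+r\tau}\ne0$. By (a), $e_o\in W_{1+(r+1)\tau}$. The functional $\omega(e_o,\cdot)$ is the coordinate along $f_o$, so (c) and (b) give
$$
\mathcal V_0\subset W_{1+(r+2)\tau}.
$$

We now move away from the root. Suppose that $\mathcal V_{d-1}\subset W_j$. Then $W_j$ contains $f'_v$ for every $v$ of depth $d$. Up to sign, $\omega(f'_v,\cdot)$ is the coordinate along $f_v$. By (c) and (b), $\mathcal V_d\subset W_{j+\tau}$. After $r$ such steps we reach $W_{1+(2r+2)\tau}=\mathcal V$, which proves (5).

If $n\ge2$, then (5) forces $c\ge1$, and hence $n\le2(r+1)tc$. The last assertion follows from $t\le(r+1)\ell$. ∎

**Theorem 11.** *Let $n\ge2$.*

1. *If $m\ge n$, then $\rho(n,m)\ge\dfrac{n}{12\log_2^2(n+1)}$.*
2. *If $r\ge1$ is an integer and $n\ge m^{1+1/r}$, then $\rho(n,m)\ge\dfrac{m}{54(r+1)^2}$.*

**Proof.** For part 1, take a binary tree with $\nu=\lfloor(n+1)/2\rfloor$ vertices and depth $r=\lfloor\log_2\nu\rfloor$. Set all $h_v=0$, except that $h_v=1$ at one leaf if $n$ is even. Then $\ell\le6$ and $r+1\le\log_2(n+1)$. Lemmas 9 and 10 give the bound.

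In part 2, the case $m<5$ follows from Example 8. Otherwise put $\nu=\lfloor m/5\rfloor\ge m/9$ and $b=\lceil\nu^{1/r}\rceil$. There is a tree with $\nu$ vertices, depth at most $r$, and $b_v\le b$ for all $v$. Moreover,
$$
b\le2m^{1/r}\le\frac{2n}{m}\le\frac{2n}{5\nu}.
$$
Choose the $h_v$ as nearly equal as possible, with sum $n-2\nu+1$. Then $h_v\le n/\nu-1$, so $\ell\le3n/\nu$. Lemma 9 provides a stable system with $m$ fields. By Lemma 10 its range is at least $\nu/(6(r+1)^2)$. ∎

Passive systems have range zero by [3, Theorem 7]. The next corollary shows how badly this can fail after an arbitrarily small perturbation.

**Corollary 12.** *Let $n\ge2$, and let $G_0=(I_n,\sqrt2\,(a_1,\dots,a_n)^T,0)$ be the passive system consisting of $n$ identical uncoupled cavities. Every neighbourhood of $G_0$ in the parameters $(K,R)$ contains a stable system with interaction range at least $n/(12\log_2^2(n+1))$.*

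**Proof.** The system $G_0$ has $A$ matrix $-I$ and $C=\sqrt2I$. Let $A$ be the matrix used for part 1 of Theorem 11, and put $A_\epsilon=-I+\epsilon A$ with $\epsilon>0$. This matrix is Hurwitz, and $\rho(A_\epsilon)=\rho(A)$ by (3).

The map $C\mapsto C^T\Theta C$ into the skew matrices is a submersion at $\sqrt2I$. So for small $\epsilon$ the first equation in (1), with $A_\epsilon$ in place of $A$, has solutions $C_\epsilon\to\sqrt2I$. Let $K_\epsilon$ correspond to $C_\epsilon$, and let $R_\epsilon$ be the symmetric part of $-\frac12\Theta A_\epsilon$. The resulting systems have $A$ matrix $A_\epsilon$ and converge to $G_0$. ∎

**Remark 13.** Generic systems have range zero [5], so one might try to avoid these bounds by approximation. With $n$ oscillators this requires unbounded parameters. Let $G$ be stable and $c<\rho(G)$. Suppose that the transfer functions of a sequence of $n$-oscillator networks of range $c$ converge pointwise, for large real $s$, to that of $G$. Then $\|K\|+\|R\|\to\infty$ along the sequence. Otherwise a subsequence would converge to a system with the transfer function of $G$. By Lemma 5 this limit is a network of range $c$, and by Lemma 2 it is equivalent to $G$, a contradiction.

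**Example 14.** Take the complete $5$-ary tree of depth $3$, with all $h_v=0$. Then $\nu=156$, $n=311$ and $t=38$. Inequality (5) reads $311\le1+296\,\rho(A)$, so nearest-neighbour interactions do not suffice for this integer matrix $A$.

Larger trees also exclude arrays of any fixed dimension. Suppose that $n$ oscillators form a $k$-dimensional cubic array, that the fields visit it layer by layer, and that only adjacent oscillators interact directly. Such a network has range at most $2n^{1-1/k}$. For large $n$ this is below the bound in part 1 of Theorem 11.

## 6 A sublinear bound for all systems

We now show that part 1 of Theorem 11 cannot be improved by more than a factor $O(\log n)$. Stability is not needed in this section. The plan is to alter $A$ by a matrix of small rank so that it acquires many invariant symplectic subspaces, and then to correct for the alteration.

We need two published results. Let $P_1,\dots,P_e$ be real $d\times d$ matrices with $d\ge2$. Let $\gamma(k)$ be the largest rank of $\sum_\alpha P_\alpha\otimes Z_\alpha$ over real $k\times k$ matrices $Z_\alpha$.

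- **(B1)** $\gamma(k)$ is a multiple of $k$. This is the regularity lemma of Ivanyos, Qiao and Subrahmanyam [15]; see [11, Proposition 2.3].
- **(B2)** If $\gamma(k)=dk$ for some $k\ge1$, then $\gamma(k)=dk$ for all $k\ge d-1$ [11, Theorem 1.8].

**Lemma 15.** *Let $d\ge2$ and $k\ge4d^6$, and let $\omega$ be any symplectic form on $\mathbb R^d\otimes\mathbb R^k$. Then there is a subspace $\mathcal X\subset\mathbb R^k$ of dimension $2d$ such that $\mathbb R^d\otimes\mathcal X$ is symplectic.*

**Proof.** For a subspace $Y\subset\mathbb R^k$, let $\mathcal S(Y)$ be the span of the bilinear forms $(y,y')\mapsto\omega(u\otimes y,u'\otimes y')$ on $Y$, where $u,u'\in\mathbb R^d$. It is closed under transposition and has dimension at most $d^2$.

Start with $Y=\mathbb R^k$. Whenever $\mathcal S(Y)$ contains a nonzero form of rank less than $2d^3$, replace $Y$ by the right kernel of that form. Each replacement lowers $\dim\mathcal S(Y)$. The process therefore ends with a subspace $Y$ of codimension at most $2d^5$ such that
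$$
\text{every nonzero element of }\mathcal S=\mathcal S(Y)\text{ has rank at least }2d^3. \tag{6}
$$
Identify $Y$ with $\mathbb R^{k'}$, and note that $k'>2d^6$.

Choose a basis $Q_1,\dots,Q_e$ of $\mathcal S$ with $Q_\alpha^T=\sigma_\alpha Q_\alpha$ and $\sigma_\alpha=\pm1$. The matrix of $\omega$ on $\mathbb R^d\otimes Y$ has the form $\sum_\alpha P_\alpha\otimes Q_\alpha$, and skew symmetry gives $P_\alpha^T=-\sigma_\alpha P_\alpha$. By (F2) its rank is at least $dk'-2d^6>(d-1)k'$. Thus $\gamma(k')=dk'$ by (B1). By (B2), there are $d\times d$ matrices $Z_\alpha$ for which $M=\sum_\alpha P_\alpha\otimes Z_\alpha$ is invertible.

Let $\mathcal Z$ be the space of tuples $(\widetilde Z_\alpha)$ of $2d\times2d$ matrices with $\widetilde Z_\alpha^T=\sigma_\alpha\widetilde Z_\alpha$. The polynomial $\det\sum_\alpha P_\alpha\otimes\widetilde Z_\alpha$ is not identically zero on $\mathcal Z$. Indeed, up to a reordering of coordinates, the choice
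$$
\widetilde Z_\alpha=\begin{bmatrix}0&Z_\alpha\\\sigma_\alpha Z_\alpha^T&0\end{bmatrix}
\quad\text{gives}\quad
\sum_\alpha P_\alpha\otimes\widetilde Z_\alpha=\begin{bmatrix}0&M\\-M^T&0\end{bmatrix}.
$$

It now suffices to show that the image of
$$
\Phi:\mathbb R^{k'\times2d}\to\mathcal Z,\qquad\Phi(X)=(X^TQ_\alpha X)_\alpha,
$$
contains a nonempty open set. For then $\sum_\alpha P_\alpha\otimes X^TQ_\alpha X$ is invertible for some $X$, and the column space of $X$ is the required $\mathcal X$.

We use a maximal rank argument familiar from the theory of locally linearly dependent operators [16]. For $X$ with columns $\xi_1,\dots,\xi_{2d}$, define
$$
\mu_X:\mathcal S^{2d}\to\mathbb R^{k'},\qquad\mu_X(S_1,\dots,S_{2d})=\sum_iS_i\xi_i .
$$
Choose $X$ so that $\mu_X$ has maximal rank. Every $\mu_{X'}$ then maps $\ker\mu_X$ into $\operatorname{im}\mu_X$, since otherwise $\mu_{X+\epsilon X'}$ would have larger rank for small $\epsilon\ne0$.

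Suppose that $(S_i)$ is a nonzero element of $\ker\mu_X$. Then $\operatorname{rank}\mu_X<2de\le2d^3$. Taking $X'$ with a single nonzero column shows that $\operatorname{im}S_i\subset\operatorname{im}\mu_X$ for each $i$, contrary to (6). So $\mu_X$ is injective, which means that $[\,Q_1X\ \cdots\ Q_eX\,]$ has independent columns.

The matrices $\Gamma_\alpha=\dot X^TQ_\alpha X$ can therefore be prescribed simultaneously by a choice of $\dot X$. The derivative of $\Phi$ at $X$ sends $\dot X$ to $(\Gamma_\alpha+\sigma_\alpha\Gamma_\alpha^T)_\alpha$, so it is onto $\mathcal Z$. Hence the image of $\Phi$ contains a neighbourhood of $\Phi(X)$. ∎

The next proof begins by cutting $A$ into small blocks, a device that is also used in the study of hyperfinite modules [17].

**Lemma 16.** *Let $b\ge2$ be even, and let $A$ act on a symplectic space $\mathcal V$ of dimension $N\ge4b^{22}$. There are a subspace $E$ with $\dim E\le5N/b$ and a chain of symplectic subspaces from $0$ to $\mathcal V$ such that consecutive dimensions differ by at most $N/b$, and every member $U$ satisfies $AU\subset U+E$.*

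**Proof.** Put $d=b^3$ and $k=\lfloor N/d\rfloor$. Choose a symplectic subspace $\mathcal V'$ of dimension $dk$, and let $A_1$ be the compression of $A$ to $\mathcal V'$ along $\mathcal V'^\perp$. Write $A_1$ as the direct sum of the companion matrices of its invariant factors. The basis used for this need not be canonical.

At most $N/b$ blocks have size greater than $b$. By changing the last column of each, turn their direct sum into a single nilpotent shift. Then set every $b$-th column of this shift to zero. This cuts it into shifts of size $b$ and at most one smaller shift. Altogether at most $2N/b$ columns have changed.

Invariant factors of equal degree coincide. So there are now at most $b+2\le2b$ different blocks, each of size at most $b$. Replace fewer than $k$ copies of each by zero, so that the number of remaining copies is divisible by $k$. This is a change of rank at most $2b^2k\le2N/b$. The total size of the replaced blocks is divisible by $k$, because $\dim\mathcal V'$ is.

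We have obtained an operator $A_2$ with $\operatorname{rank}(A_1-A_2)\le4N/b$, together with an identification $\mathcal V'=\mathbb R^d\otimes\mathbb R^k$ under which $A_2=A_0\otimes I_k$ for some $A_0$. Put
$$
E=\operatorname{im}(A_1-A_2)+\mathcal V'^\perp .
$$
Then $\dim E\le4N/b+d\le5N/b$. Every subspace $U=\mathbb R^d\otimes\mathcal X$ is invariant under $A_2$, and so satisfies $AU\subset U+E$.

Start with $\mathcal X=0$. Suppose that $U=\mathbb R^d\otimes\mathcal X$ is symplectic and that $k-\dim\mathcal X\ge4d^6$. The quotient $\mathcal V'/U=\mathbb R^d\otimes(\mathbb R^k/\mathcal X)$ inherits a symplectic form from $U^\perp\cap\mathcal V'$, and the preimage of a symplectic subspace of the quotient is symplectic. By Lemma 15 we can therefore enlarge $\mathcal X$ by $2d$ dimensions while keeping $U$ symplectic.

Continue until $k-\dim\mathcal X<4d^6$, and then append $\mathcal V'$ and $\mathcal V$ to the chain. All gaps are at most $4d^7=4b^{21}\le N/b$. ∎

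**Theorem 17.** *Every linear quantum stochastic system $G$ with $n$ degrees of freedom satisfies $\rho(G)=O(n/\log n)$, with an absolute constant. More precisely, $\rho(G)\le5n/s$ whenever $s=\lfloor\frac1{66}\log_2(n/2)\rfloor\ge1$.*

**Proof.** Put $N=2n$ and $b=8^s$. Then $4b^{22}\le N$, so Lemma 16 applies. For $0\le i\le s$, let $U_i$ be the first member of its chain with dimension at least $iN/s$. Thus $U_0=0$, $U_s=\mathcal V$ and $\dim U_i\le iN/s+N/b$.

Put $Y_0=0$. For $1\le i\le s$, let $Y_i$ be a symplectic subspace of least dimension containing
$$
Z_i=U_i+Y_{i-1}+AY_{i-1}.
$$
Write $\delta_i=\dim Y_i-\dim U_i$. Since $AU_{i-1}\subset U_i+E$, we have
$$
\dim Z_i-\dim U_i\le2\delta_{i-1}+5N/b .
$$
By (F1) and (F2), $\delta_i\le4\delta_{i-1}+10N/b$. Hence $\delta_i\le4^{i+1}N/b\le4N/2^s$. Since $5N/2^s\le3N/s$, this gives
$$
\frac{iN}{s}\le\dim Y_i\le\frac{(i+3)N}{s}.
$$

Put $Y_{s+1}=\mathcal V$, and refine the chain $(Y_i)$ to a symplectic flag $(W_j)$. If $Y_{i-1}\subset W_j\subset Y_i$, then $AW_j\subset Y_{i+1}$ and $\dim Y_{i+1}-\dim W_j\le5N/s$. So (3) holds with $c=\lfloor5n/s\rfloor$. ∎

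The constants in Theorem 17 are far too large for practical use. Its purpose is to limit the order of any possible lower bound.

## 7 Conclusions

The pure cascade theorems for passive and generic systems cannot be extended to all stable systems by allowing short range direct interactions. With $n$ degrees of freedom and at least $n$ fields, the worst-case range lies between constant multiples of $n/\log^2n$ and $n/\log n$, and the lower bound holds arbitrarily close to a passive system. We have not determined the exact order within this interval. For stable systems with $m$ fields, range $m$ always suffices. This is exact for $m=1$ and $n\ge2$, and it is optimal up to a constant factor when $n>m^{1+\epsilon}$ for a fixed $\epsilon>0$.

## References

[1] M. R. James, H. I. Nurdin, and I. R. Petersen, "$H^\infty$ control of linear quantum stochastic systems," *IEEE Trans. Automat. Contr.*, vol. 53, pp. 1787–1803, 2008.

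[2] H. I. Nurdin, M. R. James, and A. C. Doherty, "Network synthesis of linear dynamical quantum stochastic systems," *SIAM J. Control Optim.*, vol. 48, pp. 2686–2718, 2009.

[3] H. I. Nurdin, "On synthesis of linear quantum stochastic systems by pure cascading," arXiv:1003.3667, 2010.

[4] I. R. Petersen, "Cascade cavity realization for a class of complex transfer functions arising in coherent quantum feedback control," in *Proc. European Control Conference*, 2009.

[5] H. I. Nurdin, S. Grivopoulos, and I. R. Petersen, "The transfer function of generic linear quantum stochastic systems has a pure cascade realization," *Automatica*, vol. 69, 2016; arXiv:1509.05537.

[6] S. Grivopoulos, H. I. Nurdin, and I. R. Petersen, "On transfer function realizations for linear quantum stochastic systems," arXiv:1609.01843, 2016.

[7] J. E. Gough and G. Zhang, "On realization theory of quantum linear systems," *Automatica*, vol. 59, 2015; arXiv:1311.1375.

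[8] S. Grivopoulos and I. R. Petersen, "A realization method for transfer functions of linear quantum stochastic systems using static networks for input/output processing and feedback," arXiv:1511.04516, 2015.

[9] V. Chvátal, "A remark on a problem of Harary," *Czechoslovak Math. J.*, vol. 20, 1970.

[10] J. Böttcher, K. P. Pruessmann, A. Taraz, and A. Würfl, "Bandwidth, expansion, treewidth, separators and universality for bounded-degree graphs," *European J. Combin.*, vol. 31, 2010.

[11] H. Derksen and V. Makam, "Polynomial degree bounds for matrix semi-invariants," *Adv. Math.*, vol. 310, 2017. Numbering as in arXiv:1512.03393.

[12] M. Levitt and M. Guţă, "Identification of single-input-single-output quantum linear systems," *Phys. Rev. A*, vol. 95, 2017; arXiv:1608.01227.

[13] J. Gough and M. R. James, "The series product and its application to quantum feedforward and feedback networks," *IEEE Trans. Automat. Contr.*, vol. 54, pp. 2530–2544, 2009.

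[14] A. Bunse-Gerstner and V. Mehrmann, "A symplectic QR like algorithm for the solution of the real algebraic Riccati equation," *IEEE Trans. Automat. Contr.*, vol. 31, 1986.

[15] G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam, "Non-commutative Edmonds' problem and matrix semi-invariants," *Comput. Complexity*, vol. 26, 2017.

[16] M. Brešar and P. Šemrl, "On locally linearly dependent operators and derivations," *Trans. Amer. Math. Soc.*, vol. 351, 1999.

[17] G. Elek, "Infinite dimensional representations of finite dimensional algebras and amenability," *Math. Ann.*, vol. 369, 2017.
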